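# Free-Final Time Covariance Steering of Controllable Linear Systems: Existence for All Endpoints and Large-Horizon Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a controllable linear time-invariant system with additive noise, to be steered between two distinct, nondegenerate, centered Gaussian laws. A quadratic cost is minimized over both the control and a deterministic final time $T$. Selim, Liu, Ganguly and Tsiotras gave sufficient conditions for the Hamiltonian $H_T$ to have a finite zero, assuming that the long-horizon optimal covariance converges to a positive-definite limit. Without that assumption, we give an algebraic condition on the system that is necessary and sufficient for a globally optimal finite final time to exist for every such pair of endpoints. When the condition fails, we construct endpoints for which $H_T<0$ at every horizon. We also prove that $H_T=h+O(1/T)$ and that the optimal cost is $hT+\nu\log T+\mathrm{const}+o(1)$ as $T\to\infty$, with explicit $h$ and $\nu$. The analysis determines exactly when the Hamiltonian vanishes at infinity and when the earlier convergence assumption holds.

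**Keywords:** Covariance steering, free final time, algebraic Riccati equation, controllability Gramian.

## 1. Introduction

Covariance steering seeks the cheapest feedback that moves the state of a noisy linear system from one prescribed covariance to another. In guidance and motion planning the duration of the transfer is often a design variable too. One then picks a single final time for all sample paths, called a *common free-final time*, together with the control.

A very fast transfer is expensive. A very slow one may be expensive or cheap, depending on whether the controller must keep working against the noise. In the second case the cost can decrease forever, and no optimal final time exists. This article identifies the controllable systems for which that can happen.

### 1.1. Related Literature

Fixed-horizon covariance steering in continuous time was developed by Chen, Georgiou and Pavon [CGP16a, CGP16b, CGP18]. Liu and Tsiotras [LT22a, LT22b] proved existence and uniqueness of the optimal control when the noise and control channels differ. A numerical method for free final times is given in [Pil26]. Random end times lead to a different problem [DGKP19].

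The closest work is that of Selim, Liu, Ganguly and Tsiotras [SLGT26], whose formulation and terminology we adopt. Let $A$ be the drift matrix, $D$ the noise covariance, $Q$ the state weight and $\varpi$ the time penalty. Their Theorem IV.1 gives a finite zero of the Hamiltonian if $\varpi>0$, or $Q\ne0$, or $A\Sigma+\Sigma A^\top+D=0$ has no positive-definite solution. Their Theorem V.2 states that the Hamiltonian tends to zero at infinity if and only if $\varpi=0$ and the *Asymptotic Gateway*
$$\mathcal G_\infty:=\{\Sigma\succ0:\ A\Sigma+\Sigma A^\top+D=0,\ \operatorname{tr}(Q\Sigma)=0\}$$
is nonempty. Both theorems require the *point-convergence assumption* [SLGT26, Assumption III.1]: the limit of the optimal covariance trajectories as the horizon grows must itself converge in time to a positive-definite matrix. Conditions for this assumption to hold are left open in [SLGT26, Remark III.2].

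Long horizons have also been studied for Schrödinger bridges, where the marginals are general but noise and control share a channel. Conforti and Tamanini [CT19] relate the time derivative of the cost to the conserved energy. For reversible diffusions satisfying the curvature-dimension condition $CD(0,n)$, Clerc, Conforti and Gentil [CCG20] bound the cost by a multiple of $\log T$ and the modulus of the energy by a multiple of $(\log T)/T$. Turnpike estimates for kinetic dynamics are proved in [CCGR21].

We use two ideas from deterministic control. The first is to center the problem at the maximal solution of the algebraic Riccati equation [Wil71]. The second is that the null-control energy of a controllable system without exponentially unstable modes vanishes over long horizons [PZ03]. The corresponding polynomial scaling of the Gramian on imaginary Jordan blocks is established by Belabbas and Chen [BC25] and by Umezu and Sato [US26].

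### 1.2. Issues and Proposed Approach

The point-convergence assumption concerns the unknown optimal trajectories, and it fails already for controlled Brownian motion with $Q=0$. It cannot simply be deleted, because both theorems quoted above become false without it (Section 6). Moreover, a zero of the Hamiltonian is only a stationary point of the optimal cost.

We therefore work with a concave dual problem for the terminal co-state. The terminal constraint bounds the closed-loop transition matrix uniformly in the horizon. Through this bound, Gramian estimates control the Hamiltonian directly.

**Structural Subtleties.** An exact criterion has to account for three effects.

- **(ft-a)** *Logarithmic growth.* The cost may tend to infinity although the Hamiltonian tends to zero.
- **(ft-b)** *Jordan structure.* Whether it does so depends on where the noise enters a marginal Jordan chain.
- **(ft-c)** *Absence of noise.* A stable system without noise always has an optimal final time, and adding noise can destroy this property.

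### 1.3. Key Questions and Technical Contributions

We address the following questions.

- **(Q-a)** Which systems have an optimal finite final time for all endpoints?
- **(Q-b)** How do the Hamiltonian and the optimal cost behave at large horizons?
- **(Q-c)** When does the point-convergence assumption hold?

Our answers apply to controllable time-invariant systems with distinct positive-definite endpoint covariances and zero means. The noise matrix is arbitrary, and no detectability is required.

- **(C-a)** Theorem 4.1 gives a necessary and sufficient condition for (Q-a). The same condition is necessary and sufficient for a finite zero of the Hamiltonian to exist for all endpoints. Given controllability, it does not involve the input matrix or the control weight.
- **(C-b)** Theorem 5.1 computes the limit of the Hamiltonian, with an error $O(1/T)$ that cannot be improved in general. It also expands the optimal cost up to $o(1)$. Corollary 5.1 characterizes when the limit is zero.
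- **(C-c)** Corollary 5.2 answers (Q-c) and recovers the two theorems of [SLGT26] as special cases.

### 1.4. Organization

Section 2 states the problem and Section 3 its dual. Section 4 contains the existence criterion, and Section 5 the large-horizon results behind it. Examples follow in Section 6 and conclusions in Section 7. The proofs are in Appendices A–C.

### 1.5. Notation

The real symmetric $n\times n$ matrices form the space $\mathbb S^n$, ordered by $\preceq$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm and $U^*$ for the conjugate transpose. Kernels and ranges are taken in $\mathbb C^n$ unless stated otherwise. The *Hautus test* is the fact that $(A,B)$ is controllable if and only if no eigenvector of $A^\top$ lies in $\ker B^\top$.

## 2. Problem Formulation

Consider the system
$$dx(t)=\bigl(Ax(t)+Bu(t)\bigr)dt+\Gamma\,dw(t),\qquad x(0)\sim\mathcal N(0,\Sigma_0),\tag{1}$$
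with state in $\mathbb R^n$ and constant real matrices $A,B,\Gamma$. The standard Brownian motion $w$ is independent of $x(0)$. A control is admissible on $[0,T]$ if it is progressively measurable for the augmented filtration of $(x(0),w)$ and has finite expected energy. Its cost is
$$J(T,u):=\frac12\,\mathbb E\int_0^T\bigl(\varpi+x^\top Qx+u^\top Ru\bigr)dt.\tag{2}$$
Put $D:=\Gamma\Gamma^\top$ and $G:=BR^{-1}B^\top$.

**Assumption 2.1 (Standing assumption).** The pair $(A,B)$ is controllable, $Q\succeq0$, $R\succ0$ and $\varpi\ge0$.

An *endpoint pair* consists of two matrices $\Sigma_0,\Sigma_{\rm f}\succ0$ with $\Sigma_0\ne\Sigma_{\rm f}$.

**Problem 1.** Given an endpoint pair, let $V(T)$ be the infimum of $J(T,u)$ over admissible controls with $x(T)\sim\mathcal N(0,\Sigma_{\rm f})$. Minimize $V$ over $T\in(0,\infty)$.

For fixed $T$, the optimal control is $u=-R^{-1}B^\top\Pi_T(t)x$. Here $(\Sigma_T,\Pi_T)$ is the unique solution [LT22a, LT22b] of
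$$\begin{aligned}\dot\Sigma&=(A-G\Pi)\Sigma+\Sigma(A-G\Pi)^\top+D,\qquad\Sigma(0)=\Sigma_0,\quad\Sigma(T)=\Sigma_{\rm f},\\-\dot\Pi&=Q+A^\top\Pi+\Pi A-\Pi G\Pi.\end{aligned}\tag{3}$$
The Hamiltonian is constant along this solution, with value
$$H_T:=\tfrac12\Bigl[\varpi+\operatorname{tr}\bigl((Q+A^\top\Pi_T+\Pi_TA-\Pi_TG\Pi_T)\Sigma_T\bigr)+\operatorname{tr}(\Pi_TD)\Bigr].\tag{4}$$

## 3. Deterministic Dual Reformulation

We start from a classical fact; see [Wil71] and [LR95, Chapter 9].

**Fact 3.1.** Under Assumption 2.1, the equation
$$Q+A^\top P+PA-PGP=0\tag{5}$$
has a maximal symmetric solution $P$. It satisfies $P\succeq0$, and every eigenvalue of $F:=A-GP$ has nonpositive real part.

The pair $(F,B)$ is controllable, but $F$ need not be Hurwitz. Set
$$h:=\tfrac12\bigl(\varpi+\operatorname{tr}(PD)\bigr),\qquad\mathcal R(X):=F^\top X+XF-XGX.$$
When $F$ is Hurwitz, $h$ is the familiar average cost of the stationary linear-quadratic regulator. For $s>0$ define the invertible matrices
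$$W_s:=\int_0^se^{Fr}Ge^{F^\top r}dr,\qquad C_s:=W_s^{-1}e^{Fs},\qquad N_s:=e^{F^\top s}W_s^{-1}e^{Fs}.$$
Direct differentiation, together with $N_s^{-1}=\int_0^se^{-Fr}Ge^{-F^\top r}dr$, gives
$$\dot N_s=\mathcal R(N_s)=-C_s^\top GC_s,\qquad\dot C_s=C_s(F-GN_s).\tag{6}$$

The dual variable ranges over the open convex set $\mathcal D_T:=\{M\in\mathbb S^n:M+W_T^{-1}\succ0\}$, which shrinks as $T$ grows. For $M\in\mathcal D_T$ and $0\le s\le T$, let
$$\Phi_s^M:=(I+W_sM)^{-1}e^{Fs},\qquad X_s^M:=e^{F^\top s}M\Phi_s^M.\tag{7}$$
For $s>0$ these can be rewritten as
$$\Phi_s^M=(M+W_s^{-1})^{-1}C_s,\qquad X_s^M=N_s-\Theta_s^M,\qquad\Theta_s^M:=C_s^\top(M+W_s^{-1})^{-1}C_s\succ0.\tag{8}$$
In particular, $X_s^M$ is symmetric and increasing in $M$. The dual objective is
$$\mathcal J_T(M):=\operatorname{tr}(X_T^M\Sigma_0)+g_T(M),\qquad g_T(M):=\int_0^T\operatorname{tr}(X_s^MD)\,ds-\operatorname{tr}(M\Sigma_{\rm f}).\tag{9}$$

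**Proposition 3.1.** *Let Assumption 2.1 hold and fix an endpoint pair. For every $T>0$, the function $\mathcal J_T$ has a unique maximizer $M_T\in\mathcal D_T$, and $\Pi_T(t)=P+X_{T-t}^{M_T}$. Write $\widehat X_T,\widehat\Phi_T,\widehat\Theta_T$ for the matrices (8) at $s=T$ and $M=M_T$. Then $V$ is smooth on $(0,\infty)$, and*
$$2V(T)=2hT+\operatorname{tr}\bigl(P(\Sigma_0-\Sigma_{\rm f})\bigr)+\mathcal J_T(M_T),\tag{10}$$
$$2V'(T)=2H_T=2h+\operatorname{tr}\bigl(\mathcal R(\widehat X_T)\Sigma_0\bigr)+\operatorname{tr}(\widehat X_TD),\tag{11}$$
$$\widehat\Theta_T=C_T^\top\widehat\Phi_T=\widehat\Phi_T^\top C_T,\qquad\|\widehat\Phi_T\|\le\kappa:=\bigl(\|\Sigma_{\rm f}\|\,\|\Sigma_0^{-1}\|\bigr)^{1/2}.\tag{12}$$
*Moreover, $V(T)\to+\infty$ as $T\to0^+$.*

Fixed-horizon solvability and formulas equivalent to (7) are due to [LT22a, LT22b]. Appendix A gives a short proof of the variational form needed here. The essential point is that $\kappa$ does not depend on $T$.

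## 4. Hamiltonian-Zeros and Optimal Final Times

**Definition 4.1 ([SLGT26]).** An *optimal final time* is a global minimizer of $V$ on $(0,\infty)$. A *Hamiltonian-zero* is a time $T\in(0,\infty)$ with $H_T=0$. There is an *asymptotic Hamiltonian-zero* if $H_T\to0$ as $T\to\infty$.

Our criterion compares the noise directions with two subspaces that depend only on $A$ and $Q$.

**Definition 4.2.** Let $\mathcal Z\subseteq\mathbb C^n$ be the largest $A$-invariant subspace of $\ker Q$ on which $A$ has no eigenvalue with positive real part. Let
$$\mathcal Z_0:=\bigcap_{\omega\in\mathbb R}(A-i\omega I)\mathcal Z.$$

Thus $\mathcal Z$ consists of the unobservable modes of $(Q,A)$ that grow at most polynomially. To obtain $\mathcal Z_0$, take a Jordan basis of $A|_{\mathcal Z}$ and delete the last vector of each chain whose eigenvalue lies on the imaginary axis, listing each chain with its eigenvector first.

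**Theorem 4.1 (Existence of an optimal final time).** *Under Assumption 2.1, the following statements are equivalent.*

1. *Every endpoint pair has an optimal final time.*
2. *Every endpoint pair has a Hamiltonian-zero.*
3. *At least one of the following conditions holds:*
   - **(4.1-a)** $\varpi>0$;
   - **(4.1-b)** $\operatorname{range}\Gamma\not\subseteq\mathcal Z_0$;
   - **(4.1-c)** $\Gamma=0$ *and* $\mathcal Z_0=\mathcal Z$.

*If none of these three conditions holds, there is an endpoint pair with $H_T<0$ for every $T>0$.*

The proof uses Section 5 and is given in Appendix C. Under (4.1-a) or (4.1-b), the cost tends to infinity with the horizon. If only (4.1-c) holds, it approaches a finite limit from below. The converse needs two constructions, according to whether or not $F$ is Hurwitz.

## 5. Hamiltonian-Zeros at Large Horizons

We first expand the optimal cost. We then express the vanishing of its coefficients through $\mathcal Z$ and $\mathcal Z_0$, and compare the outcome with the Asymptotic Gateway.

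### 5.1. Asymptotics of the Covariance–Riccati System

For $\omega\in\mathbb R$ and $k\ge1$, consider the space
$$\ker(F^\top-i\omega I)\cap\operatorname{range}\,(F^\top-i\omega I)^{k-1}.$$
It is spanned by the eigenvectors that start the Jordan chains of $F^\top$ with eigenvalue $i\omega$ and length at least $k$. Whenever it is nonzero, let the columns of $U_{\omega,k}$ be a basis of it. The Hautus test gives $U_{\omega,k}^*GU_{\omega,k}\succ0$.

**Definition 5.1 (Logarithmic coefficient).** Summing over these finitely many pairs $(\omega,k)$, set
$$L:=\sum_{\omega,k}(2k-1)\,U_{\omega,k}\bigl(U_{\omega,k}^*GU_{\omega,k}\bigr)^{-1}U_{\omega,k}^*,\qquad\nu:=\tfrac12\operatorname{tr}(LD).\tag{13}$$

The matrix $L$ is positive semidefinite and independent of the bases. It is real, because conjugation exchanges the terms for $\omega$ and $-\omega$. Its range is the span of the eigenvectors of $F^\top$ with eigenvalues on the imaginary axis. In particular, $L=0$ exactly when $F$ is Hurwitz.

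**Theorem 5.1.** *Let Assumption 2.1 hold and fix an endpoint pair. As $T\to\infty$, the following hold.*

- **(5.1-a)** $H_T=h+O(1/T)$. *If $F$ is Hurwitz, the error is $O(\|e^{FT}\|)$.*
- **(5.1-b)** *There is a real number $\psi(\Sigma_{\rm f})$, independent of $\Sigma_0$, such that*
$$V(T)=hT+\nu\log T+\tfrac12\operatorname{tr}(P\Sigma_0)+\psi(\Sigma_{\rm f})+o(1).\tag{14}$$
- **(5.1-c)** *Uniformly for $t$ in bounded intervals, $\Pi_T(t)=P+O(1/T)$ and $\Sigma_T(t)=\Sigma_\star(t)+O(1/T)$, where*
$$\Sigma_\star(t):=e^{Ft}\Sigma_0e^{F^\top t}+\int_0^te^{Fs}De^{F^\top s}ds.$$

Since $V'=H_T$, the expansion (14) shows that the error in (5.1-a) is not $o(1/T)$ when $\nu>0$. The results of this section are proved in Appendix B.

### 5.2. Asymptotic Hamiltonian-Zeros

**Proposition 5.1.** *Under Assumption 2.1, $\ker P=\mathcal Z$. Furthermore:*

1. *$h=0$ if and only if $\varpi=0$ and $\operatorname{range}\Gamma\subseteq\mathcal Z$.*
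2. *$h=\nu=0$ if and only if $\varpi=0$ and $\operatorname{range}\Gamma\subseteq\mathcal Z_0$.*
3. *$F$ is Hurwitz if and only if $\mathcal Z_0=\mathcal Z$.*

Combining this with Theorem 5.1 immediately gives the next statement.

**Corollary 5.1.** *Let Assumption 2.1 hold and fix an endpoint pair. There is an asymptotic Hamiltonian-zero if and only if $\varpi=0$ and $\operatorname{range}\Gamma\subseteq\mathcal Z$. The cost $V(T)$ has a finite limit as $T\to\infty$ if $\varpi=0$ and $\operatorname{range}\Gamma\subseteq\mathcal Z_0$, and tends to $+\infty$ otherwise.*

### 5.3. Discussion on the Asymptotic Gateway

By (5.1-c), the limiting trajectory in the point-convergence assumption always exists and equals $\Sigma_\star$. The assumption can therefore be checked from the data.

**Corollary 5.2.** *Let Assumption 2.1 hold and fix an endpoint pair. The point-convergence assumption holds if and only if some $\Sigma_\infty\succ0$ satisfies*
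$$F\Sigma_\infty+\Sigma_\infty F^\top+D=0\qquad\text{and}\qquad\lim_{t\to\infty}e^{Ft}(\Sigma_0-\Sigma_\infty)e^{F^\top t}=0.$$
*If $F$ is Hurwitz, this is equivalent to controllability of $(F,\Gamma)$. Whenever the assumption holds, $\operatorname{tr}(PD)=0$ if and only if $\mathcal G_\infty\ne\varnothing$.*

Under that assumption, (5.1-a) thus gives [SLGT26, Theorem V.2]. Each condition of [SLGT26, Theorem IV.1] then forces $h>0$, so Theorem 4.1 yields a Hamiltonian-zero that is also a global minimizer.

**Remark 5.1.** When (4.1-a)–(4.1-c) all fail, particular endpoint pairs may still have an optimal final time. Suppose, for instance, that $\Sigma_{\rm f}=\Sigma_\star(T_0)\ne\Sigma_0$. Then $M_{T_0}=0$, while $\mathcal J_T(M_T)\ge\mathcal J_T(0)=0$ for all $T$. Since $h=0$, (10) shows that $T_0$ is optimal. We do not classify the individual pairs in this regime.

## 6. Examples

We take $\varpi=0$ throughout this section. The first two examples show why the criteria of [SLGT26] have to change once the point-convergence assumption is dropped. They violate that assumption, so they do not contradict the theorems stated there.

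### 6.1. Position Noise Versus Velocity Noise

Take
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=0,\qquad R=1,\qquad D=\operatorname{diag}(d_1,d_2).$$
Then $\mathcal Z=\mathbb C^2$, $\mathcal Z_0=\operatorname{span}e_1$ and $P=0$. Formula (13) gives $L=(1+3)e_2e_2^\top$, in agreement with
$$N_s=\begin{bmatrix}12/s^3&6/s^2\\6/s^2&4/s\end{bmatrix}.$$
The Lyapunov equation has no positive-definite solution, yet $H_T\to0$. If $d_2>0$, then $V(T)\sim2d_2\log T$ and every endpoint pair has an optimal final time. If $d_2=0$, some pair has no Hamiltonian-zero, however large $d_1$ is.

### 6.2. A State Cost That Does Not See the Noise

Take $A=-I_2$, $B=R=I_2$ and $Q=\operatorname{diag}(0,3)$. Then $P=\operatorname{diag}(0,1)$ and $\mathcal Z=\mathcal Z_0=\operatorname{span}e_1$. Every endpoint pair has an optimal final time if $\Gamma=e_2$ or $\Gamma=0$. If $\Gamma=\varepsilon e_1$ with $\varepsilon\ne0$, some pair has no Hamiltonian-zero, although $Q\ne0$.

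### 6.3. Matched Channels and Spacecraft Motion

Suppose $D=\sigma G$ with $\sigma>0$. Since $\sum_{k=1}^d(2k-1)=d^2$, formula (13) becomes $\nu=\frac\sigma2\sum_jd_j^2$, where the $d_j$ are the sizes of the Jordan blocks of $F$ on the imaginary axis.

The six-dimensional Clohessy–Wiltshire–Hill model used in [SLGT26] has one block of size two at the origin and four imaginary blocks of size one. With $Q=0$ we have $F=A$, and hence $V(T)=4\sigma\log T+O(1)$. Control energy alone therefore produces an optimal finite maneuver time for every endpoint pair.

## 7. Conclusion

For controllable time-invariant systems and distinct positive-definite endpoint covariances, the optimal steering cost grows linearly, grows logarithmically, or converges as the horizon increases. The case is decided by $\varpi$ and by the position of the noise directions relative to $\mathcal Z_0\subseteq\mathcal Z$. In the first two cases an optimal final time always exists. In the third, it exists for all endpoint pairs precisely when there is no noise and $(Q,A)$ has no unobservable eigenvalue on the imaginary axis. Uniqueness of the optimal final time and the classification mentioned in Remark 5.1 are natural next questions.

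## References

[BC25] M.-A. Belabbas and X. Chen, *On infinite-horizon minimum energy control*, arXiv:2502.17795, 2025.

[CCG20] G. Clerc, G. Conforti and I. Gentil, *Long-time behaviour of entropic interpolations*, arXiv:2007.07594, 2020.

[CCGR21] A. Chiarini, G. Conforti, G. Greco and Z. Ren, *Entropic turnpike estimates for the kinetic Schrödinger problem*, arXiv:2108.09161, 2021.

[CGP16a] Y. Chen, T. T. Georgiou and M. Pavon, *Optimal steering of a linear stochastic system to a final probability distribution, Part I*, IEEE Trans. Automat. Control 61 (2016), 1158–1169.

[CGP16b] Y. Chen, T. T. Georgiou and M. Pavon, *Optimal steering of a linear stochastic system to a final probability distribution, Part II*, IEEE Trans. Automat. Control 61 (2016), 1170–1180.

[CGP18] Y. Chen, T. T. Georgiou and M. Pavon, *Optimal steering of a linear stochastic system to a final probability distribution, Part III*, IEEE Trans. Automat. Control 63 (2018), 3112–3118.

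[CT19] G. Conforti and L. Tamanini, *A formula for the time derivative of the entropic cost and applications*, arXiv:1912.10555, 2019.

[DGKP19] S. Dweik, N. Ghoussoub, Y.-H. Kim and A. Z. Palmer, *Stochastic optimal transport with free end time*, arXiv:1909.04814, 2019.

[Hey68] M. Heymann, *Comments on "On pole assignment in multi-input controllable linear systems"*, IEEE Trans. Automat. Control 13 (1968), 748–749.

[LR95] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*, Oxford University Press, 1995.

[LT22a] F. Liu and P. Tsiotras, *Optimal covariance steering for continuous-time linear stochastic systems with additive noise*, arXiv:2206.11201, 2022.

[LT22b] F. Liu and P. Tsiotras, *Optimal covariance steering for continuous-time linear stochastic systems with multiplicative noise*, arXiv:2206.11735, 2022.

[Pil26] J. Pilipovsky, *Free final time adaptive mesh covariance steering via sequential convex programming*, arXiv:2603.14868, 2026.

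[PZ03] E. Priola and J. Zabczyk, *Null controllability with vanishing energy*, SIAM J. Control Optim. 42 (2003), 1013–1032.

[SLGT26] A. Selim, F. Liu, S. Ganguly and P. Tsiotras, *Continuous-time covariance steering with common free-final time: finite-horizon solutions and infinite-horizon limits*, arXiv:2608.10267, 2026.

[US26] K. Umezu and K. Sato, *Infinite-horizon controllability scores for linear time-invariant systems*, arXiv:2601.10260, 2026.

[Wil71] J. C. Willems, *Least squares stationary optimal control and the algebraic Riccati equation*, IEEE Trans. Automat. Control 16 (1971), 621–634.

## Appendix A

**Proof of Proposition 3.1.**

**Step 1 (The dual maximizer).** By (8), the first and second derivatives of $X_s^M$ in a direction $\Delta\in\mathbb S^n$ are
$$(\Phi_s^M)^\top\Delta\,\Phi_s^M\qquad\text{and}\qquad-2(\Phi_s^M)^\top\Delta(M+W_s^{-1})^{-1}\Delta\,\Phi_s^M.$$
Hence $g_T$ is concave. Since $\Sigma_0\succ0$ and $\Phi_T^M$ is invertible, $\mathcal J_T$ has a negative-definite Hessian. The gradients are
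$$\nabla g_T(M)=\int_0^T\Phi_s^MD(\Phi_s^M)^\top ds-\Sigma_{\rm f},\qquad\nabla\mathcal J_T(M)=\Phi_T^M\Sigma_0(\Phi_T^M)^\top+\nabla g_T(M).\tag{15}$$

Fix $T$. As $\mu\to\infty$, the matrix $\mu^{-1}X_s^{\mu I}=e^{F^\top s}(I+\mu W_s)^{-1}e^{Fs}$ tends to zero pointwise and boundedly on $(0,T]$. Thus $\int_0^T\operatorname{tr}(X_s^{\mu I}D)\,ds=o(\mu)$. For $M\in\mathcal D_T$, put $\mu=\max\{\lambda_{\max}(M),0\}$. From $-W_T^{-1}\prec M\preceq\mu I$ and monotonicity we get
$$\mathcal J_T(M)\le\mathrm{const}-\mu\lambda_{\min}(\Sigma_{\rm f})+o(\mu)-\operatorname{tr}\bigl((M+W_T^{-1})^{-1}C_T\Sigma_0C_T^\top\bigr).$$
So $\mathcal J_T\to-\infty$ both at infinity and at the boundary of $\mathcal D_T$, and a unique maximizer $M_T$ exists. By (7), $\mathcal J_T(M)$ is jointly smooth in $(T,M)$. The implicit function theorem shows that $T\mapsto M_T$ is smooth.

The equation $\nabla\mathcal J_T(M_T)=0$ implies $\widehat\Phi_T\Sigma_0\widehat\Phi_T^\top\preceq\Sigma_{\rm f}$. Together with (8), this proves (12).

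**Step 2 (Verification).** Differentiating (7) in $s$ gives
$$\partial_sX_s^M=\mathcal R(X_s^M),\quad X_0^M=M,\qquad\partial_s\Phi_s^M=\Phi_s^M(F-GX_s^M),\quad\Phi_0^M=I.$$
By (5), the function $\Pi(t):=P+X_{T-t}^{M_T}$ solves the Riccati equation in (3). The matrix $\Phi_s^{M_T}$ is the transition matrix of $A-G\Pi(\cdot)$ from time $T-s$ to time $T$. Therefore $\nabla\mathcal J_T(M_T)=0$ says exactly that the feedback $u=-R^{-1}B^\top\Pi x$ produces the terminal law $\mathcal N(0,\Sigma_{\rm f})$. In particular, $\Pi=\Pi_T$.

We now complete the square, as in [CGP16a]. For any admissible control with the prescribed terminal law, Itô's formula for $x^\top\Pi x$ yields
$$2J(T,u)=2hT+\operatorname{tr}\bigl(P(\Sigma_0-\Sigma_{\rm f})\bigr)+\mathcal J_T(M_T)+\mathbb E\int_0^T\bigl|R^{1/2}(u+R^{-1}B^\top\Pi x)\bigr|^2dt.$$
This proves (10). Differentiating (10) and using $\nabla\mathcal J_T(M_T)=0$ shows that $2V'(T)$ equals the right side of (11). Evaluating (4) at $t=0$ shows that $2H_T$ equals the same expression.

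**Step 3 (Short horizons).** Fix $\mu>0$ and $M=\mu(\Sigma_0-\Sigma_{\rm f})$. Since $W_T\to0$, we have $M\in\mathcal D_T$ for small $T$, and $\mathcal J_T(M)\to\mu\|\Sigma_0-\Sigma_{\rm f}\|_{\rm F}^2$ as $T\to0^+$. As $\mu$ is arbitrary, (10) gives $V(T)\to+\infty$. ∎

## Appendix B

This appendix proves the results of Section 5. Part (a) of the first lemma carries out the Gramian scaling of [BC25, US26] in a Legendre basis, which gives both the coefficient $L$ and the remainder estimates we need.

Let $E_L$ be the orthogonal projector onto the range of $L$. Using (6), define
$$b(s):=\operatorname{tr}(C_s^\top GC_s)=-\frac d{ds}\operatorname{tr}N_s.$$
This function is positive, since $C_s$ is invertible and $G\ne0$.

**Lemma B.1 (Gramian estimates).** *Under Assumption 2.1, the following hold.*

*(a) As $s\to\infty$,*
$$N_s=s^{-1}L+O(s^{-2}),\qquad C_s=O(s^{-1}),\qquad C_s(I-E_L)=O(s^{-2}).$$

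*(b) If $L\ne0$, then $\liminf_{s\to\infty}s^2b(s)>0$.*

*(c) As $s\to0^+$, $\operatorname{tr}N_s+\operatorname{tr}(N_sGN_s)=O(b(s))$.*

**Proof.** (a) Let $\ell_0,\ell_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, so that $\ell_j(1)^2=2j+1$. Fix a Jordan basis of $F^\top$, and form the matrices $U_{\omega,k}$ from its eigenvectors.

Consider a chain $v_0,\dots,v_{d-1}$ with $(F^\top-i\omega I)v_l=v_{l-1}$ and $v_{-1}=0$. For $0\le j<d$, the function
$$p(r)=s^{-1/2}e^{i\omega r}\sum_{l=0}^js^{-l}\,\ell_j^{(l)}(r/s)\,v_l$$
solves $\dot p=F^\top p$. Collect these functions, for all chains on the imaginary axis, as the columns of a matrix $Y_s^0(r)$ grouped by $(\omega,j)$. Uniformly for $0\le r\le s$,
$$Y_s^0(r)=s^{-1/2}\Bigl(\bigl[e^{i\omega r}\ell_j(r/s)\,U_{\omega,j+1}\bigr]_{(\omega,j)}+O(s^{-1})\Bigr).\tag{16}$$
Let the columns of $Y^-(0)$ be the remaining vectors of the Jordan basis. Then $Y^-(r):=e^{F^\top r}Y^-(0)=O(e^{-\delta r})$ for some $\delta>0$. Either group of columns may be empty, in which case the corresponding blocks below are omitted.

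The square matrix $Y_s(r):=[Y_s^0(r),\,Y^-(r)]$ equals $e^{F^\top r}Y_s(0)$. It is invertible because $\ell_j$ has degree exactly $j$. Put
$$\Lambda_s:=\int_0^sY_s(r)^*GY_s(r)\,dr=Y_s(0)^*W_sY_s(0).$$
Then
$$N_s=Y_s(s)\Lambda_s^{-1}Y_s(s)^*,\qquad C_s=Y_s(0)\Lambda_s^{-1}Y_s(s)^*.\tag{17}$$

By (16), the block of $\Lambda_s$ indexed by $(\omega,j)$ and $(\omega',j')$ is
$$U_{\omega,j+1}^*GU_{\omega',j'+1}\int_0^1e^{i(\omega'-\omega)s\theta}\ell_j(\theta)\ell_{j'}(\theta)\,d\theta+O(s^{-1}).$$
The integral equals $\delta_{jj'}$ if $\omega=\omega'$. Otherwise it is $O(s^{-1})$, by integration by parts. The part of $\Lambda_s$ belonging to $Y_s^0$ is therefore $\Lambda^0+O(s^{-1})$, where
$$\Lambda^0:=\operatorname{diag}_{(\omega,j)}\bigl(U_{\omega,j+1}^*GU_{\omega,j+1}\bigr)\succ0.$$
The blocks coupling $Y_s^0$ and $Y^-$ are $O(s^{-1/2})$, since $Y^-$ is integrable. The block belonging to $Y^-$ converges to a matrix that is positive definite by controllability. Block inversion gives
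$$\Lambda_s^{-1}=\begin{bmatrix}(\Lambda^0)^{-1}+O(s^{-1})&O(s^{-1/2})\\O(s^{-1/2})&O(1)\end{bmatrix},\qquad Y_s(0)\Lambda_s^{-1}=\bigl[\,O(s^{-1/2}),\ O(1)\,\bigr].$$

Insert these estimates into (17). Every term containing $Y^-(s)$ is exponentially small. The formula for $N_s$ follows from (16) at $r=s$ and (13). The two bounds on $C_s$ follow from $Y_s^0(s)=O(s^{-1/2})$ and $(I-E_L)Y_s^0(s)=O(s^{-3/2})$.

(b) By (a), there is $K$ such that $\|F-GN_s\|\le K$ and $|\operatorname{tr}N_s-s^{-1}\operatorname{tr}L|\le Ks^{-2}$ for $s\ge1$. Since $b(s)=\|G^{1/2}C_s\|_{\rm F}^2$, equation (6) gives $\dot b\le2Kb$ there. Hence, for every $\tau>0$,
$$\tau e^{2K\tau}b(s)\ge\int_s^{s+\tau}b(r)\,dr=\operatorname{tr}(N_s-N_{s+\tau})\ge\frac{\tau\operatorname{tr}L}{s(s+\tau)}-\frac{2K}{s^2}.$$
Fix $\tau$ with $\tau\operatorname{tr}L>2K$, multiply by $s^2$, and let $s\to\infty$.

(c) The function $\operatorname{tr}N_s$ is a quotient of entire functions, and it tends to $+\infty$ as $s\to0^+$. It therefore has a pole at $0$, so its logarithmic derivative $-b(s)/\operatorname{tr}N_s$ tends to $-\infty$. This gives $\operatorname{tr}N_s=O(b(s))$. Taking traces in (6) gives $\operatorname{tr}(N_sGN_s)=b(s)+2\operatorname{tr}(N_sF)=O(b(s))$. ∎

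**Proof of Theorem 5.1.**

**Step 1 (The initial co-state).** By (8), (12) and Lemma B.1(a),
$$\|\Pi_T(0)-P\|=\|\widehat X_T\|\le\|N_T\|+\kappa\|C_T\|=O(1/T).$$
If $F$ is Hurwitz, the same bound is $O(\|e^{FT}\|)$, because $W_T^{-1}\preceq W_1^{-1}$ for $T\ge1$. Now (11) proves (5.1-a).

The pairs $(\Sigma_T,\Pi_T)$ and $(\Sigma_\star,P)$ solve the same polynomial differential equation, and their initial values differ by $O(1/T)$. The second pair exists for all $t\ge0$. Locally Lipschitz dependence on the initial value proves (5.1-c).

**Step 2 (The cost).** For $T\ge1$ and $M\in\mathcal D_T$, define
$$f_T(M):=\int_0^1\operatorname{tr}(X_s^MD)\,ds-\int_1^T\operatorname{tr}(\Theta_s^MD)\,ds-\operatorname{tr}(M\Sigma_{\rm f}),\qquad\bar f(T):=\sup_{\mathcal D_T}f_T.$$
Neither function depends on $\Sigma_0$, and
$$\mathcal J_T(M)=\int_1^T\operatorname{tr}(N_sD)\,ds+f_T(M)+\operatorname{tr}(X_T^M\Sigma_0).$$
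Let $\varepsilon=\|C_T\|$. For every $M\in\mathcal D_T$, formula (8) gives
$$X_T^M\preceq N_T,\qquad X_T^{M+\varepsilon I}\succeq-\varepsilon^{-1}C_T^\top C_T\succeq-\varepsilon I,\qquad f_T(M+\varepsilon I)\ge f_T(M)-\varepsilon\operatorname{tr}\Sigma_{\rm f}.$$
It follows that $\bar f(T)$ is finite and
$$-\|C_T\|\operatorname{tr}(\Sigma_0+\Sigma_{\rm f})\le\mathcal J_T(M_T)-\int_1^T\operatorname{tr}(N_sD)\,ds-\bar f(T)\le\operatorname{tr}(N_T\Sigma_0).\tag{18}$$
Both outer terms tend to zero.

As $T$ grows, $f_T$ does not increase and $\mathcal D_T$ shrinks, so $\bar f$ is nonincreasing. It is also bounded below. Indeed, $X_s^I\succeq0$ and $\Theta_s^I\preceq C_s^\top C_s$, so Lemma B.1(a) gives
$$\bar f(T)\ge f_T(I)\ge-\operatorname{tr}\Sigma_{\rm f}-\operatorname{tr}D\int_1^\infty\|C_s\|^2ds>-\infty.$$
Thus $\bar f(T)$ converges. The same lemma gives $\operatorname{tr}(N_sD)=2\nu/s+O(s^{-2})$, so $\int_1^T\operatorname{tr}(N_sD)\,ds-2\nu\log T$ converges too. Combining (10) and (18) proves (14). ∎

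**Proof of Proposition 5.1.**

**Step 1 (The kernel of $P$).** If $Px=0$, then (5) gives $x^*Qx=0$. Hence $Qx=0$, and applying (5) to $x$ gives $PAx=0$. So $\ker P$ is an $A$-invariant subspace of $\ker Q$ on which $A=F$. By Fact 3.1, $\ker P\subseteq\mathcal Z$.

Suppose the inclusion is strict. An eigenvector of the map induced by $A$ on $\mathcal Z/\ker P$ gives $x\in\mathcal Z$ with $Px\ne0$ and $PAx=zPx$, where $\operatorname{Re}z\le0$. By (5),
$$x^*PGPx=2(\operatorname{Re}z)\,x^*Px\le0,$$
so $B^\top Px=0$. Applying (5) to $x$ now gives $A^\top Px=-zPx$, contrary to the Hautus test. Hence $\ker P=\mathcal Z$. Since $\operatorname{tr}(PD)=0$ is equivalent to $P\Gamma=0$, assertion 1 follows.

**Step 2 (Imaginary modes).** Rewrite (5) as
$$F^\top P+PF+PGP+Q=0.\tag{19}$$
Suppose $(F-i\omega I)x\in\mathcal Z$ for some real $\omega$. Then $PFx=i\omega Px$, and (19) gives $x^*(PGP+Q)x=0$. Thus $Qx=0$ and $GPx=0$, so $Ax=Fx\in i\omega x+\mathcal Z$. Maximality of $\mathcal Z$, applied to $\mathcal Z+\mathbb Cx$, shows that $x\in\mathcal Z$.

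In particular, $F$ and $A|_{\mathcal Z}$ have the same eigenvalues on the imaginary axis, which proves assertion 3. We also obtain
$$\mathcal Z\cap\operatorname{range}(F-i\omega I)=(A-i\omega I)\mathcal Z.\tag{20}$$
Finally, $\nu=0$ if and only if $\Gamma^\top$ annihilates $\ker(F^\top-i\omega I)$ for every real $\omega$. This means that $\operatorname{range}\Gamma\subseteq\operatorname{range}(F-i\omega I)$ for every real $\omega$. Assertion 2 follows from assertion 1 and (20). ∎

**Proof of Corollary 5.2.** The trajectory $\Sigma_\star$ solves $\dot\Sigma=F\Sigma+\Sigma F^\top+D$. If it converges, its limit is an equilibrium. For any equilibrium $\Sigma_\infty$,
$$\Sigma_\star(t)-\Sigma_\infty=e^{Ft}(\Sigma_0-\Sigma_\infty)e^{F^\top t}.$$
This proves the first claim. If $F$ is Hurwitz, the limit is the infinite-horizon Gramian of $(F,\Gamma)$, which proves the second.

Now let the point-convergence assumption hold. By (19), $\operatorname{tr}(PD)=\operatorname{tr}\bigl((Q+PGP)\Sigma_\infty\bigr)$. If this vanishes, then $Q=0$ and $F=A$, so $\Sigma_\infty\in\mathcal G_\infty$. Conversely, if $\Sigma\in\mathcal G_\infty$, then $Q=0$ and $A\Sigma+\Sigma A^\top\preceq0$ with $\Sigma\succ0$. Thus $A$ has no eigenvalue with positive real part, so $\mathcal Z=\mathbb C^n$ and $P=0$. ∎

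## Appendix C

The converse part of Theorem 4.1 requires a positive-definite terminal covariance generated by the noise alone, even when $(F,\Gamma)$ is not controllable. The next lemma provides one. It is analogous to Heymann's lemma [Hey68], but the feedback here is constrained to come from a symmetric solution of the Riccati equation.

**Lemma C.1.** *Let Assumption 2.1 hold and $\Gamma\ne0$. For every $\mu>0$ there is $M\succ\mu I$ such that*
$$\int_1^2\Phi_s^MD(\Phi_s^M)^\top ds\succ0.$$

**Proof.** Let $\gamma$ be a nonzero column of $\Gamma$, so that $D\succeq\gamma\gamma^\top$. For $M\succ\mu I$, define
$$y^M(s):=\Phi_s^M\gamma=(M+W_s^{-1})^{-1}C_s\gamma,\qquad\mathcal F^M:=\{a^\top y^M:a\in\mathbb R^n\}\subset C[1,2].$$
Choose $M\succ\mu I$ for which $k=\dim\mathcal F^M$ is maximal. Then $k\ge1$, and it suffices to show that $k=n$.

Suppose $k<n$, and choose $q\ne0$ with $q^\top y^M\equiv0$. The function $\varphi(s):=q^\top(M+W_s^{-1})^{-1}q$ is strictly increasing, since $W_{s'}\succ W_s$ for $s'>s$.

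We claim that multiplication by $\varphi$ does not preserve $\mathcal F^M$. If it did, the Cayley–Hamilton theorem would give a nonzero polynomial $\pi$ with $\pi(\varphi)f=0$ for every $f\in\mathcal F^M$. But $\pi(\varphi)$ has only finitely many zeros, so continuity would force $\mathcal F^M=\{0\}$. We can therefore choose $a\in\mathbb R^n$ with $\varphi\,a^\top y^M\notin\mathcal F^M$.

Set $M_\varepsilon:=M+\varepsilon(qa^\top+aq^\top)$. Expanding the inverse and using $q^\top y^M\equiv0$, we find that, uniformly on $[1,2]$,
$$y^{M_\varepsilon}\to y^M,\qquad\varepsilon^{-1}q^\top y^{M_\varepsilon}\to-\varphi\,a^\top y^M\qquad(\varepsilon\to0).$$
Let $a_1^\top y^M,\dots,a_k^\top y^M$ be a basis of $\mathcal F^M$. The $k+1$ functions
$$a_1^\top y^{M_\varepsilon},\ \dots,\ a_k^\top y^{M_\varepsilon},\ \varepsilon^{-1}q^\top y^{M_\varepsilon}$$
lie in $\mathcal F^{M_\varepsilon}$ and have linearly independent limits. For small $\varepsilon\ne0$ they are therefore independent, and $M_\varepsilon\succ\mu I$. This contradicts the maximality of $k$. ∎

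**Proof of Theorem 4.1.** Statement 1 implies statement 2 because $V'=H_T$. Steps 1 and 2 show that statement 3 implies statement 1. Steps 3 and 4 prove the last assertion of the theorem, and hence that statement 2 implies statement 3.

**Step 1 (Unbounded cost).** Under (4.1-a) or (4.1-b), Corollary 5.1 gives $V(T)\to+\infty$ as $T\to\infty$. By Proposition 3.1, $V$ is continuous and tends to $+\infty$ as $T\to0^+$. It therefore attains its infimum.

**Step 2 (No noise).** Assume (4.1-c) and $\varpi=0$. Then $D=0$ and $h=0$, and $F$ is Hurwitz by Proposition 5.1. With $Y=M+W_T^{-1}\succ0$,
$$\mathcal J_T(M)=\operatorname{tr}(N_T\Sigma_0)+\operatorname{tr}(W_T^{-1}\Sigma_{\rm f})-\zeta_T(Y),$$
where
$$\zeta_T(Y):=\|Y^{-1/2}C_T\Sigma_0^{1/2}\|_{\rm F}^2+\|\Sigma_{\rm f}^{1/2}Y^{1/2}\|_{\rm F}^2.$$
The arithmetic–geometric mean inequality and the choice $Y=\|C_T\|I$ give, respectively,
$$2\|\Sigma_{\rm f}^{1/2}C_T\Sigma_0^{1/2}\|\le\inf_{Y\succ0}\zeta_T(Y)\le\|C_T\|\operatorname{tr}(\Sigma_0+\Sigma_{\rm f}).$$
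For $T\ge1$ we have $W_1\preceq W_T\preceq W_\infty:=\lim_{s\to\infty}W_s$. Hence $\inf\zeta_T$ lies between two positive multiples of $\|e^{FT}\|$.

On the other hand, $N_T=O(\|e^{FT}\|^2)$. The identity $W_\infty-W_T=e^{FT}W_\infty e^{F^\top T}$ gives $W_T^{-1}-W_\infty^{-1}=O(\|e^{FT}\|^2)$ as well. So $\mathcal J_T(M_T)$ converges to $\operatorname{tr}(W_\infty^{-1}\Sigma_{\rm f})$ and is strictly smaller than this limit for large $T$. By (10), $V$ takes values below its limit at infinity. Since $V(T)\to+\infty$ as $T\to0^+$, it attains its infimum.

For the rest of the proof, assume that (4.1-a)–(4.1-c) all fail. By Proposition 5.1, $h=\nu=0$, and either $F$ is not Hurwitz, or $F$ is Hurwitz and $\Gamma\ne0$. In both cases we fix suitable $S,\Sigma_{\rm f}\succ0$ and take
$$\Sigma_0=\lambda S$$
with $\lambda\ge1$ large. Then $\Sigma_0\ne\Sigma_{\rm f}$, and the constant in (12) satisfies $\kappa=O(\lambda^{-1/2})$. The constants $K_1,K_2,\dots$ below depend on neither $T$ nor $\lambda$.

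**Step 3 ($F$ is not Hurwitz).** Here $L\ne0$, and $\Sigma_{\rm f}\succ0$ may be chosen arbitrarily. The real range of $L$ is $F^\top$-invariant. The restriction of $F^\top$ to it is diagonalizable over $\mathbb C$ with imaginary spectrum, so it is skew-adjoint for some inner product. Extend this inner product to $\mathbb R^n$, and let $S\succ0$ be its matrix. Then
$$E_L\Omega E_L=0,\qquad\text{where }\Omega:=FS+SF^\top.$$

Substitute $\widehat X_T=N_T-\widehat\Theta_T$ into (11) and use (6). After dropping the nonpositive terms $-\operatorname{tr}(\widehat\Theta_TG\widehat\Theta_TS)$ and $-\lambda^{-1}\operatorname{tr}(\widehat\Theta_TD)$, we obtain
$$\frac{2H_T}\lambda\le-\lambda_{\min}(S)\,b(T)-\operatorname{tr}(\widehat\Theta_T\Omega)+2\operatorname{tr}(N_TG\widehat\Theta_TS)+\frac{\operatorname{tr}(N_TD)}\lambda.$$
Since $\Omega=(I-E_L)\Omega+E_L\Omega(I-E_L)$ and $\widehat\Theta_T$ is symmetric, (12) gives
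$$|\operatorname{tr}(\widehat\Theta_T\Omega)|\le2n\kappa\|\Omega\|\,\|C_T(I-E_L)\|,\qquad\|N_TG\widehat\Theta_T\|\le\kappa\|N_TGC_T^\top\|.$$
Therefore
$$\frac{2H_T}\lambda\le-\lambda_{\min}(S)\,b(T)+K_1\lambda^{-1/2}\rho(T),\tag{21}$$
where
$$\rho(T):=\|C_T(I-E_L)\|+\|N_TGC_T^\top\|+\operatorname{tr}(N_TD).$$

The continuous function $\rho/b$ is bounded on $(0,\infty)$. At infinity, Lemma B.1(a) and $\nu=0$ give $\rho(T)=O(T^{-2})$, and Lemma B.1(b) applies. Near zero, the identity $C_T=e^{-F^\top T}N_T$ gives $\rho(T)=O\bigl(\operatorname{tr}N_T+\operatorname{tr}(N_TGN_T)\bigr)$, and Lemma B.1(c) applies. Thus, for $\lambda$ large, (21) shows that $H_T<0$ for every $T>0$.

**Step 4 ($F$ is Hurwitz and $\Gamma\ne0$).** Let $S\succ0$ solve $FS+SF^\top=-I$. Put $\beta:=\|W_1^{-1}\|$ and $\mu:=4\beta\|S\|\,\|S^{-1}\|$. Take $\bar M\succ\mu I$ from Lemma C.1. By (8), for $s\ge1$,
$$\|\Phi_s^{\bar M}\|\le\frac\beta\mu\|e^{Fs}\|,\qquad\Theta_s^{\bar M}\preceq\frac1\mu C_s^\top C_s\preceq\frac\beta\mu N_s.\tag{22}$$
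We may therefore define
$$\Xi_T:=\int_T^\infty\Phi_s^{\bar M}D(\Phi_s^{\bar M})^\top ds,\qquad\Sigma_{\rm f}:=\Xi_0\succ0.$$

By (11) and $\widehat X_T\preceq N_T$,
$$2H_T\le-\lambda\operatorname{tr}\widehat X_T+\operatorname{tr}(N_TD)\le-(\lambda-\|D\|)\operatorname{tr}N_T+\lambda\operatorname{tr}\widehat\Theta_T.$$
For $\lambda>2\|D\|$, it thus suffices to prove
$$\operatorname{tr}\widehat\Theta_T\le\tfrac12\operatorname{tr}N_T\qquad\text{for every }T>0.\tag{23}$$

If $T\le1$, then (12) gives
$$\operatorname{tr}\widehat\Theta_T\le n\kappa\|C_T\|\le n\kappa e^{\|F\|}\operatorname{tr}N_T.$$
Hence (23) holds on $(0,1]$ when $\lambda$ is large.

Now let $T\ge1$. By (15), $\nabla g_T(\bar M)=-\Xi_T$. Since $g_T$ is concave and $M_T\succ-W_T^{-1}\succeq-\beta I$,
$$g_T(M_T)-g_T(\bar M)\le\operatorname{tr}\bigl((\bar M-M_T)\Xi_T\bigr)\le(\|\bar M\|+\beta)\operatorname{tr}\Xi_T.$$
By (22) and $\|e^{Fs}\|\le\|e^{F(s-T)}\|\,\|e^{FT}\|$, we have $\operatorname{tr}\Xi_T\le K_2\|e^{FT}\|^2$. Also $\|e^{FT}\|^2\le\|W_\infty\|\operatorname{tr}N_T$. Consequently,
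$$g_T(M_T)-g_T(\bar M)\le K_3\operatorname{tr}N_T.$$
The optimality inequality $\mathcal J_T(M_T)\ge\mathcal J_T(\bar M)$ then yields
$$\lambda\operatorname{tr}(\widehat\Theta_TS)\le\lambda\operatorname{tr}(\Theta_T^{\bar M}S)+K_3\operatorname{tr}N_T.$$
Using (22) and the choice of $\mu$, we conclude that
$$\operatorname{tr}\widehat\Theta_T\le\|S^{-1}\|\operatorname{tr}(\widehat\Theta_TS)\le\Bigl(\frac14+\frac{K_3\|S^{-1}\|}\lambda\Bigr)\operatorname{tr}N_T.$$
For large $\lambda$, this proves (23) on $[1,\infty)$ as well. Hence $H_T<0$ for every $T>0$. ∎
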